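\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\grid}{\mathcal{G}}
\newcommand{\eo}{\eta^{\circ}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{When can the learning rate be identified\\ under unknown dependence?\\[0.25em]
A mixture criterion and a rate-optimal\\ posterior predictive check}}
\author{Claude}
\date{Autonomous unpublished manuscript}

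\begin{document}
\maketitle

\begin{abstract}
A common reason to temper a likelihood is that it treats dependent observations as independent.
\citet{zafar2024} proposed a posterior predictive check (PPC) for choosing the learning rate in this situation,
and \citet{le2026} showed that their rule degenerates in Gaussian linear models with flat or reference priors.
This paper determines when the choice can be made at all. The $n$ observations are assumed to split into $K$
unknown groups, with independence inside each group. An oracle that knows $K$ obtains a posterior with squared
Hellinger risk at most $4r$, where $r$ is the usual prior-mass bound at sample size $n/K$ and includes any
misspecification of the marginals. For every dominated, separable observation model, a discrepancy and a
stabilised PPC selector are constructed whose risk is at most a constant times $\omega(r)+r$, for every proper
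prior and without knowledge of $K$. The modulus $\omega$ measures how well a member of the model can be imitated by
mixtures of distant members. For small $r$, large $n$ and a least favourable prior, no estimator improves on this
order. In a compact model, therefore, the oracle's consistency guarantee can always be matched \emph{if and only
if no member is a mixture of the others}, and a PPC matches it whenever any method can. In Gaussian regression
with known variance and sub-Gaussian noise, the stabilised log-likelihood check attains the order of the oracle
bound, plus the error in the noise level. For log-concave priors, so does the posterior mean chosen by the
original rule over an interval of rates.
\end{abstract}

\section{Introduction}
In generalised Bayesian inference the likelihood is raised to a power $\eta$, the learning rate
\citep{bissiri2016}. Some rules for choosing $\eta$ calibrate the spread of the posterior
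\citep{lyddon2019,syring2019,onizuka2026,tanaka2026}. SafeBayes learns, from i.i.d.\ data, a rate at which the
posterior concentrates \citep{grunwald2012}. \citet{zafar2024} faced a high-dimensional model that assumes
independence, fitted to data with complex and unknown correlations. They lowered $\eta$ until a \emph{posterior
predictive check} was about to reject, obtained good empirical results, and asked to which models the approach
extends. \citet{le2026} found a class to which it does not: in the Gaussian linear model the $p$-value is free of
$\eta$ under a flat prior with known variance, and free of the data under the reference prior with unknown
variance.

This paper takes up the general question: \emph{when the dependence is unknown, for which observation models can
a PPC, or any other method, find a learning rate that works?} Dependence is measured by the least number $K$ of
internally independent groups into which the data can be split. The benchmark is the risk bound $r$ available to
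an oracle that knows $K$. There are three contributions.
(i) For every dominated, separable model, a stabilised PPC selector with a suitable discrepancy has risk
$O(\omega(r)+r)$ under every proper prior, where $\omega$ is a modulus of the model alone
(Theorem~\ref{thm:upper}).
(ii) For small $r$ and large $n$, this order is optimal among all estimators in the worst case over priors
(Theorem~\ref{thm:lower}). For compact models it follows that the rate can be identified exactly when no member
is a mixture of the others (Corollary~\ref{cor:iff}).
(iii) In Gaussian regression with known variance and sub-Gaussian noise, the ordinary log-likelihood discrepancy
suffices (Theorem~\ref{thm:gauss}). If the prior is log-concave, the posterior mean needs no stabilisation
(Theorem~\ref{thm:logconcave}). These appear to be the first risk guarantees for learning rates selected by a PPC.

The mechanism is familiar from the fact that overdispersion cannot be seen in single binary responses
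\citep{mccullagh1989}. If $P_u$ is a mixture of other members $P_v$, a cluster of dependent draws from $P_u$ can
look exactly like independent draws from one $P_v$. The first reading calls for strong tempering and the second
does not. What is shown here is that imitation by mixtures, exact or approximate, is the \emph{only} obstruction.
When it is absent, convex duality produces a discrepancy whose mean reveals underfitting. A mean depends only on
the marginals, so the replicates of a PPC provide the right reference value even though they are wrongly
simulated as independent.

\section{The stabilised PPC selector}\label{sec:setup}
An \emph{observation model} is a family $\{P_u:u\in\U\}$ with jointly measurable densities $p_u$ relative to a
$\sigma$-finite measure $\mu$. Here $\U$ is a separable metric space, and $u\mapsto P_u$ is continuous for the
Hellinger distance, $h^2(P,G)=\frac12\int(\sqrt p-\sqrt g)^2\,d\mu$. To exclude trivial models, assume that
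$s_0:=\sup_{u,A}P_u(A)\{1-P_u(A)\}>0$. The working likelihood is $p(y\mid\theta)=\prod_{i=1}^np_{\theta_i}(y_i)$,
and the prior $\Pi$ is any probability measure on $\U^n$. Covariates and regression structure are carried by
$\Pi$. The tempered posterior is $\pi_\eta(d\theta)\propto p(y\mid\theta)^\eta\,\Pi(d\theta)$. Integrals are
written as $\rho(g)$ or $Pg$.

\paragraph{Data and benchmark.} The data have an arbitrary joint law $Q$ with marginals $Q_i$. Let $K$ be the
least number of groups in a partition of $\{1,\dots,n\}$ such that the observations within each group are mutually
independent, and put $N=n/K$. Independent clusters of size at most $m$ have $K\le m$, and $m$-dependent sequences
have $K\le m+1$. Neither $K$ nor the partition is known. Define
\[
d^2(\theta,\theta')=\frac1n\sum_ih^2(P_{\theta_i},P_{\theta_i'}),\quad
\ell(\theta)=\frac1n\sum_ih^2(P_{\theta_i},Q_i),\quad
k(\theta)=\frac1n\sum_i\KL(Q_i\|P_{\theta_i}).
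\]
The loss of a learning rate is $L(\eta)=\pi_\eta(\ell)$. The benchmark is
\begin{equation}\label{eq:r}
r=r(Q,\Pi)=\inf_\rho\Big\{\rho(k)+\frac{\KL(\rho\|\Pi)+1}{N}\Big\},
\end{equation}
where $\rho$ ranges over probability measures on $\U^n$. In particular
$r\le\epsilon+\{1-\log\Pi(k\le\epsilon)\}/N$ for every $\epsilon>0$. Throughout, $r<\infty$, so the $Q_i$ have
densities $q_i$. The grid is $\grid=\{2^{-j}:0\le j\le\log_2(8n)\}$, less any rates at which the posterior is
improper. The \emph{oracle rate} $\eo$ is the grid point with $1/(8K)<\eo\le1/(4K)$.

Two standard facts are used repeatedly. First, H\"older's inequality across the groups \citep{janson2004} gives
\begin{equation}\label{eq:holder}
\E\prod_ig_i(y_i)^{1/K}\le\prod_i(Q_ig_i)^{1/K}\qquad\text{for all }g_i\ge0.
\end{equation}
Second, suppose that $Y(\theta)$ is a function of $(y,\theta)$ with $\E e^{Y(\theta)}\le3$ for every $\theta$, and
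put $Z=\log\{1+\Pi(e^Y)\}$. The Gibbs variational formula and Jensen's inequality give
\begin{equation}\label{eq:cm}
\rho(Y)\le\KL(\rho\|\Pi)+Z\ \text{ for all }\rho\text{ simultaneously},\qquad Z\ge0,\quad\E Z\le2.
\end{equation}
Together they yield the oracle's guarantee, by the argument of \citet{zhang2006}; compare \citet{ralaivola2010}.
Write $I(\eta)=\KL(\pi_\eta\|\Pi)$, $L^\circ=L(\eo)$ and $I^\circ=I(\eo)$.

\begin{proposition}\label{prop:oracle}
Almost surely, $\pi_\eta$ is proper and $I(\eta)$ is finite and non-decreasing for $0<\eta\le\eo$. Moreover
$\E[L^\circ+I^\circ/N]\le4r$.
\end{proposition}
\begin{proof}
Let $\Lambda(\theta)=\sum_i\log\{q_i(y_i)/p_{\theta_i}(y_i)\}$. Taking $g_i=(p_{\theta_i}/q_i)^{1/2}$ in
\eqref{eq:holder} gives $\E\exp\{N\ell(\theta)-\Lambda(\theta)/(2K)\}\le1$. Hence $\Pi(e^{-\eta\Lambda})<\infty$
almost surely for $\eta\le1/(2K)$. Fix $\rho$ for which the expression in \eqref{eq:r} is finite. Then
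$\E\rho(\Lambda)=n\rho(k)$ and
\[
F(\eta):=-\log\Pi(e^{-\eta\Lambda})\le\eta\rho(\Lambda)+\KL(\rho\|\Pi)<\infty .
\]
So for $0<\eta<1/(2K)$ the posterior is proper, $F(\eta)=\eta\pi_\eta(\Lambda)+I(\eta)$, and
$I'(\eta)=\eta\Var_{\pi_\eta}(\Lambda)\ge0$. With $\gamma=1/(2K\eo)\in[2,4)$, \eqref{eq:cm} gives
$NL^\circ\le\gamma\{F(\eo)-I^\circ\}+I^\circ+Z$. Therefore
$NL^\circ+I^\circ\le\rho(\Lambda)/(2K)+4\KL(\rho\|\Pi)+Z$. Take expectations and minimise over $\rho$.
\end{proof}

\paragraph{The selector.} Let $T(y,\theta)$ be a discrepancy, with large values indicating misfit, and let
$\bar T(\eta)=\pi_\eta\{T(y,\cdot)\}$. Fix a level $\alpha\in(0,1)$. With $\theta\sim\pi_\eta$ and
$y^{\mathrm{rep}}\mid\theta\sim p(\cdot\mid\theta)$, define
\[
p(\eta;s)=\Prob\{T(y^{\mathrm{rep}},\theta)+s\ge\bar T(\eta)\mid y\},\qquad
B(\eta)=\inf\{s\ge0:p(\eta;s)\ge\alpha\}.
\]
Here $p(\eta;0)$ is the averaged $p$-value of \citet[eq.~(8)]{zafar2024}, and $B(\eta)$ is the margin by which the
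check fails. Let $D(\eta,\eta')$ be the mean of $d^2(\theta,\theta')$ over independent draws from $\pi_\eta$ and
$\pi_{\eta'}$. Given a non-decreasing function $\psi\ge0$, the \emph{stabilised selector} $\hat\eta$ is the
smallest minimiser over $\grid$ of
\begin{equation}\label{eq:selector}
S(\eta)=\psi(B(\eta))+\max_{\eta'\in\grid,\ \eta'\le\eta}\big[\tfrac12D(\eta,\eta')-\psi(B(\eta'))\big]_+ .
\end{equation}
The first term penalises failing the check. The second penalises moving further from a more tempered posterior
than the misfit of that posterior justifies. One posterior fit per grid point is needed, and no data are held out.

\begin{lemma}\label{lem:select}
Suppose that $\psi(B(\eo))\le R$, and that $L(\eta)\le\psi(B(\eta))+R$ at every grid point $\eta\le\eo$. Then
$L(\hat\eta)\le24R$.
\end{lemma}
\begin{proof}
The hypotheses give $L^\circ\le2R$. For $\eta'\le\eo$, the triangle inequality gives
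$\frac12D(\eo,\eta')\le L^\circ+L(\eta')\le3R+\psi(B(\eta'))$. Hence $S(\hat\eta)\le S(\eo)\le4R$. If
$\hat\eta\le\eo$, then $L(\hat\eta)\le S(\hat\eta)+R\le5R$. Otherwise
$\frac12D(\hat\eta,\eo)\le S(\hat\eta)+\psi(B(\eo))\le5R$, and so
$L(\hat\eta)\le2D(\hat\eta,\eo)+2L^\circ\le24R$.
\end{proof}

\section{A risk bound for every model and every proper prior}
For a finitely supported random pair $(u,v)$ in $\U^2$, write $\bar P_u=\E[P_v\mid u]$. The \emph{mixture modulus}
of the model is
\begin{equation}\label{eq:omega}
\omega(s)=\sup\big\{\E\,h^2(P_u,P_v):\ \E\,h^2(P_u,\bar P_u)\le s\big\},\qquad s\ge0,
\end{equation}
the supremum being over all such pairs. It records how far the components of a mixture can lie from a member
that the mixture imitates. The objective is linear and the constraint is convex in the law of $(u,v)$, so $\omega$
is concave and non-decreasing. Put $w(s)=\omega(s)+s$. Being concave and non-negative, $w$ is subadditive and
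satisfies $w(cs)\le cw(s)$ for $c\ge1$.

\begin{theorem}\label{thm:upper}
For every observation model there is a discrepancy $T$ with values in $[0,1]$, depending only on the model and
$n$, with the following property. For every proper prior $\Pi$ and every law $Q$ with $r=r(Q,\Pi)<\infty$, the
selector \eqref{eq:selector} with $\psi=108\,w$ satisfies
\[
\E\,L(\hat\eta)\le C_\alpha\{\omega(r)+r\}.
\]
The constant $C_\alpha$ depends only on $\alpha$.
\end{theorem}

The discrepancy is assembled from functions of one observation, one for each resolution $b$. For a distribution
$G$, let $a(G)=\inf_vh^2(P_v,G)$.

\begin{lemma}\label{lem:dual}
For each $b>0$ there is a bounded measurable function $t_b\le2$ such that, for all $u\in\U$ and all $G\ll\mu$,
\begin{align}
8\log G\,e^{t_b(\cdot,u)/8}&\le b+22\,h^2(P_u,G),\label{eq:tplus}\\
8\log G\,e^{-t_b(\cdot,u)/8}&\le2b+12\,a(G)-\frac{b}{3w(b)}\,h^2(P_u,G).\label{eq:tminus}
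\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: duality.} Fix $u$. For $\phi$ in the unit ball of $L^\infty(\mu)$ and a finitely supported
probability $\nu$ on $\U$, let $P_\nu=\int P_v\,d\nu$ and
\[
f(\phi,\nu)=P_\nu\phi-P_u\phi-\tfrac12(P_\nu\phi^2+P_u\phi^2)+b-\frac b{w(b)}\int h^2(P_u,P_v)\,\nu(dv).
\]
Given $\nu$, put $x=h^2(P_u,P_\nu)$ and take $\phi=(p_\nu-p_u)/(p_\nu+p_u)$, with $0/0=0$. The terms involving
$\phi$ then sum to $\frac12\int(p_\nu-p_u)^2/(p_\nu+p_u)\,d\mu\ge x$. The last integral is at most
$\omega(x)\le w(b)(1+x/b)$. Thus $\sup_\phi f(\phi,\nu)\ge0$ for every $\nu$.

The unit ball is convex and weak-$*$ compact. The function $f$ is affine in $\nu$ and concave in $\phi$. It is
weak-$*$ upper semicontinuous in $\phi$, because $P\phi^2=\sup_{\chi\in L^\infty}P(2\phi\chi-\chi^2)$. Under these
conditions the minimax theorem of \citet{fan1953} states that $\max_\phi\inf_\nu f=\inf_\nu\max_\phi f$. So there
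is $\phi=\phi_u$ with $|\phi|\le1$ and
\begin{equation}\label{eq:sep}
P_v\phi-P_u\phi-\tfrac12(P_v\phi^2+P_u\phi^2)\ge\frac b{w(b)}\,h^2(P_u,P_v)-b\qquad\text{for all }v\in\U.
\end{equation}

\emph{Step 2: leaving the model.} Let $P,G\ll\mu$, $h=h(P,G)$ and $|\phi|\le1$. Write $\sqrt g=\sqrt p+\Delta$, so
that $\int\Delta^2d\mu=2h^2$. From $g-p=2\sqrt p\,\Delta+\Delta^2$ and $g\le2p+2\Delta^2$,
\[
|G\phi-P\phi|\le2\sqrt2\,h\,(P\phi^2)^{1/2}+2h^2\le\tfrac14P\phi^2+10h^2,\qquad G\phi^2\le2P\phi^2+4h^2.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
\begin{equation}\label{eq:robust}
8\log G\,e^{\pm\phi/8}\le\pm G\phi+\tfrac18G\phi^2\le\pm P\phi+\tfrac12P\phi^2+11h^2(P,G).
\end{equation}

\emph{Step 3: construction.} Let $\bar u$ be the first point of a fixed dense sequence in $\U$ with
$h^2(P_u,P_{\bar u})\le b/22$. With $\phi=\phi_{\bar u}$, set
$t_b(\cdot,u)=\phi-P_{\bar u}\phi-\frac12P_{\bar u}\phi^2$. This is jointly measurable. Inequality
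\eqref{eq:robust} with $P=P_{\bar u}$ bounds the left side of \eqref{eq:tplus} by
$11h^2(P_{\bar u},G)\le b+22h^2(P_u,G)$. Inequality \eqref{eq:robust} with $P=P_v$, followed by \eqref{eq:sep} at
$\bar u$, bounds the left side of \eqref{eq:tminus} by
\[
b-\frac b{w(b)}\,h^2(P_{\bar u},P_v)+11h^2(P_v,G).
\]
Now $h^2(P_{\bar u},P_v)\ge\frac13h^2(P_u,G)-b-h^2(P_v,G)$ and $b\le w(b)$. Minimising over $v$ gives
\eqref{eq:tminus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b$ range over the integer powers of two, and define
\[
T_b(y,\theta)=\frac1n\sum_it_b(y_i,\theta_i),\qquad T(y,\theta)=\max\{b:T_b(y,\theta)>3b\},
\]
with $\max\emptyset=0$. As $T_b\le2$, the maximum exists and is less than one. Put $a=n^{-1}\sum_ia(Q_i)$. Then
$a\le\ell(\theta)$ for all $\theta$, so $a\le L^\circ$. For fixed $\theta$, Markov's inequality, \eqref{eq:holder}
and Lemma~\ref{lem:dual} give
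\begin{align}
Q(T_b>3b)&\le e^{-Nb/8}&&\text{if }b\ge22\,\ell(\theta),\label{eq:tail1}\\
Q(T_b\le3b)&\le e^{-Nb/8}&&\text{if }b\ge a\text{ and }\ell(\theta)\ge54\,w(b).\label{eq:tail2}
\end{align}

\emph{Step 1: $T$ is small near the truth.} Let $T'=T\,\mathbf 1\{T\ge22\ell(\theta)\}$ and $x_b=Nb/16$. By
\eqref{eq:tail1},
\[
\E e^{NT'/16}-1\le\sum_b(e^{x_b}-1)e^{-2x_b}\le\sum_bx_be^{-x_b}\le2\sum_b\int_{x_b/2}^{x_b}e^{-z}\,dz=2.
\]
Since $T-22\ell\le T'$, this shows that $\E\exp\{N(T-22\ell)/16\}\le3$. By \eqref{eq:cm},
\begin{equation}\label{eq:step1}
\bar T(\eo)\le22L^\circ+16(I^\circ+Z_1)/N,\qquad\E Z_1\le2.
\end{equation}
The same moment bound applies to a replicate given $\theta$, for which $N=n$ and $\ell(\theta)=0$. Thus
$\Prob\{T(y^{\mathrm{rep}},\theta)\ge z\mid y\}\le3e^{-nz/16}$. Together with $T\ge0$, this gives
\begin{equation}\label{eq:BT}
\bar T(\eta)-16\log(3/\alpha)/n\le B(\eta)\le\bar T(\eta).
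\end{equation}

\emph{Step 2: $T$ is large away from the truth.} Let $a'=a+1/N$. Let $\lambda(\theta)$ be the largest $b\ge a'$
with $54w(b)\le\ell(\theta)$, or zero if there is none. The smallest $b$ with $b>\lambda(\theta)$ and $b\ge a'$ is
at most $2\{\lambda(\theta)+a'\}$, and by maximality it satisfies $\ell(\theta)<54w(b)$. Hence
\[
\ell(\theta)\le\psi\big(\lambda(\theta)+a'\big).
\]
If $\lambda=\lambda(\theta)>0$, the event $T<\lambda$ implies $T_\lambda\le3\lambda$, which has probability at most
$e^{-N\lambda/8}$ by \eqref{eq:tail2}. In all cases, therefore, $\E\exp\{N(\lambda-T)/8\}\le2$. Apply
\eqref{eq:cm}, the monotonicity of $I$, and Jensen's inequality for the concave function $\psi$. For all
$\eta\le\eo$ simultaneously,
\begin{equation}\label{eq:step2}
L(\eta)\le\psi\big(\bar T(\eta)+8(I^\circ+Z_2)/N+a'\big),\qquad\E Z_2\le2.
\end{equation}

\emph{Step 3: selection.} Put
\[
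R_0=22L^\circ+\{16(I^\circ+Z_1+Z_2)+1+16\log(3/\alpha)\}/N .
\]
By \eqref{eq:step1} and \eqref{eq:BT}, $B(\eo)\le R_0$. By \eqref{eq:BT}, \eqref{eq:step2} and subadditivity,
$L(\eta)\le\psi(B(\eta))+\psi(R_0)$ for $\eta\le\eo$. Lemma~\ref{lem:select} gives $L(\hat\eta)\le24\psi(R_0)$.
Proposition~\ref{prop:oracle} and $1/N\le r$ give $\E R_0\le c_\alpha r$, where $c_\alpha=153+16\log(3/\alpha)$.
By concavity, $\E L(\hat\eta)\le24\psi(c_\alpha r)\le24c_\alpha\psi(r)$.
\end{proof}

\begin{remark}[a data-free rate cannot do this]
Take $P_u=N(u,1)$, for which $\omega(s)\le2\sqrt s$ (see Section~\ref{sec:lower}). For $n$ a cube, divide the
indices into $n^{1/3}$ equal blocks, refined into $n^{2/3}$ equal sub-blocks. Let $\Pi$ mix equally the point mass
at $0$ and the uniform laws on sign vectors that are constant on blocks and on sub-blocks. Let $\eta_n$ be
deterministic. If $n\eta_n\ge\sqrt n$, let $y$ repeat one $N(0,1)$ draw across each block. The truth is $0$, but
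$\mathrm{sign}(y)$ has log-likelihood ratio $\{\sqrt{2/\pi}-\frac12+o_P(1)\}n$ against it, so the posterior
abandons $0$. If $n\eta_n<\sqrt n$, let the $y_i$ be independent around a typical sub-block sign vector. The
posterior density relative to $\Pi$ is $e^{O_P(\sqrt n)}$, whereas by Hoeffding's inequality the prior mass within
distance $\sqrt{n/2}$ of the truth is at most $e^{-cn^{2/3}}$. In both cases $r=O(n^{-1/3})$, yet $L(\eta_n)$ stays
away from zero.
\end{remark}

\section{The converse: a matching bound and an exact criterion}\label{sec:lower}
An \emph{estimator} is any rule, possibly randomised and depending on $\Pi$, that returns distributions
$\hat P_1,\dots,\hat P_n$. Its risk is $\E\,n^{-1}\sum_ih^2(\hat P_i,Q_i)$. A draw from a tempered posterior is an
estimator, however the rate is selected.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every observation model, every
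$s\in(0,s_0)$ and all sufficiently large $n$, there is a prior $\Pi$ such that every estimator has
\[
\sup_{Q:\ r(Q,\Pi)\le s}\ \E\,\frac1n\sum_ih^2(\hat P_i,Q_i)\ge c\,\{\omega(s)+s\}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: two readings of the same data.} Let $(u,v,G)$ be a finitely supported random triple, where
$u,v\in\U$ and $G$ is a distribution, and put $\bar G_u=\E[G\mid u]$. Call the triple \emph{admissible} if
\[
\E\,\KL(G\|P_v)<s\qquad\text{and}\qquad\E\,\KL(\bar G_u\|P_u)<s .
\]
We show that an admissible triple gives a prior for which the supremum is at least $\Gamma/4-o(1)$, where
$\Gamma=\E h^2(G,\bar G_u)$.

Divide the indices into $m=\lfloor\sqrt n\rfloor$ clusters whose sizes differ by at most one. Give cluster $j$ a
deterministic label $u_j$, so that the label frequencies converge to the law of $u$. Draw $\zeta=(v_j,G_j)_{j\le m}$
independently from the conditional laws given $u=u_j$. Let $Q^\zeta$ make all observations independent, with law
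$G_j$ in cluster $j$, and let $\bar Q=\E Q^\zeta$. The prior puts mass $\frac12$ on the vector of labels. It spreads
the rest uniformly over the cluster-wise constant vectors with values in the support $\mathcal V$ of $v$.

Under $\bar Q$ the clusters are independent, the marginals are $\bar G_{u_j}$, and $K\le\lceil n/m\rceil$. Taking
$\rho$ to be the point mass at the labels gives $r(\bar Q,\Pi)\le\E\,\KL(\bar G_u\|P_u)+o(1)$. Under $Q^\zeta$ we
have $K=1$, and the point mass at $(v_j)$ has divergence at most $\log2+m\log|\mathcal V|=o(n)$ from $\Pi$. By the
law of large numbers, $r(Q^\zeta,\Pi)\le\E\,\KL(G\|P_v)+o_P(1)$. So $\bar Q$ lies in the class for large $n$, and
$Q^\zeta$ does with probability tending to one. For $i$ in cluster $j$,
\[
h^2(\hat P_i,\bar G_{u_j})+h^2(\hat P_i,G_j)\ge\tfrac12h^2(G_j,\bar G_{u_j}).
\]
Average over $i$ and over the joint law of $(\zeta,y)$. The risk at $\bar Q$ plus the mean risk at $Q^\zeta$ is at
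least $\Gamma/2-o(1)$. As the loss is at most one, the claim follows.

\emph{Step 2: a triple with $\Gamma\ge s/24$.} Choose $u$ and $A$ with $P_u(A)\{1-P_u(A)\}>s$. Rescaling
$\mathbf 1_A-P_u(A)$ gives $\phi$ with $|\phi|\le1$, $P_u\phi=0$ and $P_u\phi^2=s/2$. Take $v=u$, and let $G$ have
density $(1\pm\phi)p_u$ with a fair random sign. Then $\bar G_u=P_u$ and $\KL(G\|P_u)\le\chi^2(G\|P_u)=s/2$. Also
$h^2(G,P_u)\ge P_u\phi^2/\{2(1+\sqrt2)^2\}\ge s/24$.

\emph{Step 3: a triple with $\Gamma\ge\{\omega(s)-324s\}/4000$.} Let $s'=s/1000$. Choose a pair $(u,v)$ with
$\E h^2(P_u,\bar P_u)\le s'$ and $\E h^2(P_u,P_v)\ge\omega(s')/2$. A truncation converts Hellinger closeness into
Kullback--Leibler closeness. Let $A_u=\{\bar p_u>4p_u\}$ and $z=P_v(A_u)$. On $A_u$ we have
$(\sqrt{\bar p_u}-\sqrt{p_u})^2\ge\bar p_u/4$, so $\E z\le8s'$. Define
\[
(v',G)=\big(v,\ P_v(\cdot\mid A_u^c)\big)\ \text{ if }z\le\tfrac12,\qquad(v',G)=(u,P_u)\ \text{ otherwise}.
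\]
In both cases $\KL(G\|P_{v'})\le2z$ and $h^2(G,P_v)\le2z$, so each has mean at most $16s'$. By convexity
$\E h^2(\bar G_u,\bar P_u)\le16s'$, and by Minkowski's inequality $\E h^2(\bar G_u,P_u)\le25s'$. The density of
$\bar G_u$ is at most $2\bar p_u\mathbf 1_{A_u^c}+p_u\le9p_u$. Hence
$\KL(\bar G_u\|P_u)\le\chi^2(\bar G_u\|P_u)\le32h^2(\bar G_u,P_u)$, whose mean is at most $800s'<s$. Thus $(u,v',G)$
is admissible. Minkowski's inequality also gives $\{\omega(s')/2\}^{1/2}\le\sqrt\Gamma+9\sqrt{s'}$, so
$\Gamma\ge\omega(s')/4-81s'$. Finally $\omega(s')\ge\omega(s)/1000$ by concavity.

Use Step 3 if $\omega(s)\ge648s$, and Step 2 otherwise. Either way $\Gamma\ge w(s)/16000$.
\end{proof}

Say that a method \emph{matches the oracle} if its risk tends to zero along every sequence $(Q^{(n)},\Pi_n)$ with
$r(Q^{(n)},\Pi_n)\to0$. The learning rate is \emph{identifiable} in a model if some selector matches the oracle.

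\begin{corollary}[the mixture criterion]\label{cor:iff}
For every observation model the following are equivalent:
\begin{enumerate}
\item[(a)] the PPC selector of Theorem~\ref{thm:upper} matches the oracle;
\item[(b)] some estimator matches the oracle;
\item[(c)] $\omega(s)\to0$ as $s\downarrow0$.
\end{enumerate}
They imply the following condition, and are equivalent to it when $\U$ is compact:
\begin{enumerate}
\item[(d)] if $P_u=\int P_v\,\nu(dv)$ for a probability $\nu$, then $P_v=P_u$ for $\nu$-almost every $v$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (a) implies (b), and (c) implies (a) by Theorem~\ref{thm:upper}. If (c) fails, apply
Theorem~\ref{thm:lower} with $s=s_n$ decreasing to zero slowly enough; this contradicts (b).

Suppose that (d) fails for $(u,\nu)$. By separability, $v\sim\nu$ can be rounded to a finitely valued $\tilde v$
with $\E h^2(P_v,P_{\tilde v})$ arbitrarily small. By convexity $h^2(P_u,\E P_{\tilde v})$ is then as small. So
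$\omega(0+)\ge\int h^2(P_u,P_v)\,d\nu>0$, and (c) fails.

Conversely, let $\U$ be compact and $\omega(0+)>\epsilon>0$. For each $s>0$ take a feasible pair in
\eqref{eq:omega} with value at least $\epsilon$. The event $\E[h^2(P_u,P_v)\mid u]\ge\epsilon/2$ has probability at
least $\epsilon/2$. The event $h^2(P_u,\bar P_u)>4s/\epsilon$ has probability at most $\epsilon/4$. So some value
$u_s$, with conditional law $\nu_s$, lies in the first event and not the second. Along a sequence $s\downarrow0$,
$u_s\to u$ and $\nu_s\to\nu$ weakly. Since $v\mapsto P_v(A)$ and $(u,v)\mapsto h^2(P_u,P_v)$ are continuous,
$P_u=\int P_v\,d\nu$ and $\int h^2(P_u,P_v)\,d\nu\ge\epsilon/2$. Thus (d) fails.
\end{proof}

\paragraph{Models in which the rate is identifiable.} For $P_u=N(u,1)$ with $u\in\R$,
\[
\sqrt s/9\le\omega(s)\le2\sqrt s\qquad(0<s\le1).
\]
Indeed $g_u(y)=(2/\sqrt3)e^{-(y-u)^2/6}$ has $P_vg_u=e^{-(u-v)^2/8}=1-h^2(P_u,P_v)$. Total variation is at most
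$\sqrt2\,h$, so $\E h^2(P_u,P_v)=\E(P_u-\bar P_u)g_u\le2\E h(P_u,\bar P_u)$. For the lower bound take $u=0$ and
$v\sim\mathrm{Bernoulli}(\sqrt s)$, and use $h^2\le\chi^2/2$.

The order $\sqrt s$ also holds for Poisson means in a compact subinterval of $(0,\infty)$. It holds for a fixed
multinomial model with at least two trials and cell probabilities bounded below. In these models
$h^2(P_u,P_v)\asymp\norm{u-v}^2$, and $\norm{u-v}^2$ has an unbiased estimator $g_u$ with uniformly bounded second
moments. The upper bound follows from $|(\bar P-P)g|\le2h(P,\bar P)(\bar Pg^2+Pg^2)^{1/2}$, and the lower bound
from a two-point mixture as before. In all three models, ignorance of the dependence turns $r$ into $\sqrt r$ in
the worst case.

\paragraph{Models in which it is not.} Condition (d) fails for Bernoulli and single-trial categorical responses. It
also fails for the Gaussian model with unknown variance, since $N(0,2)$ is a mixture of the laws $N(v,1)$. This
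failure occurs inside the linear model of \citet{le2026}. Let $X$ indicate $m=\lfloor\sqrt n\rfloor$ nearly equal
clusters. Let the prior give equal weight to $(\beta=0,\ \sigma^2=2)$ and to $(\beta\sim N(0,I_m),\ \sigma^2=1)$.
Data from the second component are, marginally over $\beta$, clustered data with the marginals of the first. Both
readings have exactly correct marginals, and $r\to0$ under both (in probability over $\beta$, taking
$\rho=N(\beta,I_m/n)$ for the second). The argument of Step 1 above shows that no estimator is consistent under
both. So no change of discrepancy or selection rule repairs the unknown-variance case for all priors.

\section{Implications for Gaussian regression}\label{sec:gauss}
With known variance, the log-likelihood is itself a suitable discrepancy. In this section the working model is
$N(\theta,I_n)$, and $y=f+\varepsilon$ with $f\in\R^n$ arbitrary. In place of a partition into groups, assume only
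that for some unknown $K\in[1,n]$,
\begin{equation}\label{eq:subg}
\E\exp\langle x,\varepsilon\rangle\le\exp(K\norm x^2/2)\qquad\text{for all }x\in\R^n.
\end{equation}
This covers $\varepsilon\sim N(0,\Sigma)$ for every correlation matrix $\Sigma$, with $K=\norm\Sigma_{\mathrm{op}}$.
Redefine $d^2(\theta,\theta')=\norm{\theta-\theta'}^2/n$ and $\ell(\theta)=k(\theta)=d^2(\theta,f)$. The quantities
$N,r,\eo,L,I,D$ are defined from these as before, and Lemma~\ref{lem:select} still applies.

Take $T(y,\theta)=d^2(y,\theta)$, which is the negative log-likelihood up to an affine map. Since
$nT(y^{\mathrm{rep}},\theta)\sim\chi^2_n$, we have $B(\eta)=[\bar T(\eta)-\kappa]_+$, where $n\kappa$ is the
$1-\alpha$ quantile of $\chi^2_n$. Put
\[
\delta=\big|\norm\varepsilon^2/n-\kappa\big|,\qquad\xi(\theta)=2\langle\varepsilon,\theta-f\rangle/n,
\qquad\text{so that}\quad T=\norm\varepsilon^2/n+\ell-\xi.
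\]

\begin{theorem}\label{thm:gauss}
Under \eqref{eq:subg}, for every proper prior, the selector \eqref{eq:selector} with $\psi(s)=2s$ satisfies
$\E L(\hat\eta)\le C(r+\E\delta)$ for a universal constant $C$. If $\varepsilon\sim N(0,\Sigma)$ with
$\tr\Sigma=n$, then $\E\delta\le C_\alpha\norm\Sigma_F/n\le C_\alpha N^{-1/2}$.
\end{theorem}
\begin{proof}
By \eqref{eq:subg}, $\E e^{\pm N\xi/4}\le e^{N\ell/8}$. Hence $\E\exp\{N(|\xi|-\ell/2)/4\}\le2$. As before $I$ is
non-decreasing, so \eqref{eq:cm} gives
\begin{equation}\label{eq:xi}
\pi_\eta(|\xi|)\le L(\eta)/2+4(I^\circ+Z)/N\qquad\text{for all }\eta\le\eo.
\end{equation}
The posterior $\pi_{\eo}$ minimises $\rho(\ell-\xi)+2\KL(\rho\|\Pi)/(n\eo)$, and $2/(n\eo)\in[8/N,16/N)$. With
\eqref{eq:xi}, this shows that for any fixed $\rho$ with $\rho(\ell)<\infty$,
\[
L^\circ/2+4I^\circ/N\le\rho(\ell-\xi)+\{16\KL(\rho\|\Pi)+4Z\}/N.
\]
Since $\E\rho(\xi)=0$, the left side has mean at most $16r$. Therefore
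\[
R:=3L^\circ+8(I^\circ+Z)/N+2\delta\qquad\text{satisfies}\qquad\E R\le112r+2\E\delta.
\]
Now $|\bar T(\eta)-\kappa-L(\eta)|\le\delta+\pi_\eta(|\xi|)$. By \eqref{eq:xi}, $2B(\eo)\le R$ and
$L(\eta)\le2B(\eta)+R$ for $\eta\le\eo$. Lemma~\ref{lem:select} gives the first claim. The second follows from
$\Var\norm\varepsilon^2=2\norm\Sigma_F^2$, $|\kappa-1|\le C_\alpha n^{-1/2}$ and $n\le\norm\Sigma_F^2\le nK$.
\end{proof}

\begin{remark}[the remainder cannot be dropped]
Let $n\ge16$ be a fourth power and $\tau=n^{-1/2}$. Let $\sigma$ be a uniform sign vector that is constant on
$n^{1/4}$ equal clusters, and let $z\sim N(0,I_n)$. Let $\Pi$ mix equally the point mass at $0$ and the law of
$\sqrt\tau\sigma$. In one scenario $f=0$ and $\varepsilon=\sqrt\tau\sigma+\sqrt{1-\tau}\,z$, so that
$K=1+n^{1/4}$ is valid. In the other, $\sigma$ is fixed, $f=\sqrt\tau\sigma$ and $\varepsilon=z$. Both have
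$r=O(n^{-3/4})$ and $\E\delta=O(n^{-1/2})$. Given $\sigma$, the two laws of $y$ have divergence at most
$n\tau^2/2=\frac12$, hence total variation at most $\frac12$. The two conditional risks of any estimator of $f$
thus sum to at least $\tau/4$. Averaging over $\sigma$ shows that some scenario has risk at least $n^{-1/2}/8$.
\end{remark}

\paragraph{The original selector.} \citet{zafar2024} evaluate the observed discrepancy at the posterior mean
$m_\eta$ and use no stabilisation. In the form studied by \citet{le2026}, and over the interval $[1/(8n),1]$, the
rule is
\[
\eta^\star=\min\big\{\eta\in[1/(8n),1]:\ \Prob(\chi^2_n>\norm{y-m_\eta}^2)\ge\alpha\big\},
\]
with $\eta^\star=1$ if every rate is rejected. A rate is accepted exactly when $d^2(y,m_\eta)\le\kappa$.
\citet{le2026} attributes the data-dependence of this rule under informative priors to tension between prior and
data. For log-concave priors, that data-dependence is enough to adapt to correlated noise.

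\begin{theorem}\label{thm:logconcave}
Let $\Pi$ be a log-concave probability measure on $\R^n$, for example the law of $X\beta$ for any design $X$ and
any proper log-concave prior on $\beta$. For all $f$, all $\varepsilon$ and all $\eta\in[1/(8n),1]$,
\[
d^2(m_{\eta^\star},f)\le4L(\eta)+2|\pi_\eta(\xi)|+2\delta.
\]
In particular, under \eqref{eq:subg}, $\E\,d^2(m_{\eta^\star},f)\le C(r+\E\delta)$ for a universal constant $C$.
\end{theorem}

The proof rests on an inequality for the path of posterior means.

\begin{lemma}\label{lem:path}
Let $\Pi$ be log-concave and $\eta,\eta'>0$. Write $m=m_\eta$, $m'=m_{\eta'}$ and
$V'=\int\norm{\theta-m'}^2\,\pi_{\eta'}(d\theta)$. Then
\[
\norm{m-m'}^2\le\frac{\eta'-\eta}{\eta'+\eta}\big(\norm{y-m}^2-\norm{y-m'}^2\big)+2V'.
\]
\end{lemma}
\begin{proof}
On the affine hull of its support, $\Pi$ has a density $e^{-J}$ with $J$ convex and lower semicontinuous
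\citep{borell1975}. Projecting $y$ onto the hull changes neither side, so we work there. The Moreau envelopes of $J$
increase to $J$, and each is a uniform limit of smooth convex functions with bounded Hessian. These approximations
can be taken to share an affine minorant, so their posterior moments converge by dominated convergence. We may
therefore assume that $J$ is smooth with bounded Hessian.

Two published results are needed. First, between densities whose potentials have Hessians bounded above and below
by positive multiples of the identity, the optimal transport map is a Lipschitz gradient of a convex function
\citep{caffarelli2000}. Let $\Phi$ be this map from $\pi_{\eta'}$ to $\pi_\eta$; its inverse is Lipschitz too. Take
$\theta'\sim\pi_{\eta'}$, $\theta=\Phi(\theta')$ and $A=\nabla\Phi(\theta')$, which is symmetric and positive
definite. Second, a density whose potential has Hessian at least $\eta'\mathrm{Id}$ has a symmetric Stein kernel
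between $0$ and $\mathrm{Id}/\eta'$ \citep[Corollary~2.4]{fathi2019}. That is, there is $M=M(\theta')$ with
$0\preceq M\preceq\mathrm{Id}$ such that
\[
\eta'\,\E\langle\theta'-m',g(\theta')\rangle=\E\tr\{M\nabla g(\theta')\}
\]
for smooth test fields $g$, and by approximation for Lipschitz $g$. In particular $\E\tr M=\eta'V'$.

Integration by parts under the two posteriors gives
\begin{align*}
\E\langle\nabla J(\theta')+\eta'(\theta'-y),\theta-\theta'\rangle&=\E\tr(A-\mathrm{Id}),\\
\E\langle\nabla J(\theta)+\eta(\theta-y),\theta-\theta'\rangle&=\E\tr(\mathrm{Id}-A^{-1}).
\end{align*}
Let $H=A+A^{-1}-2\,\mathrm{Id}\succeq0$. Subtracting, and using the monotonicity of $\nabla J$,
\[
\E\tr H\le\langle\eta'(m'-y)-\eta(m-y),m-m'\rangle
+\eta'\E\langle\theta'-m',\theta-\theta'\rangle+\eta\,\E\langle\theta-m,\theta'-\theta\rangle .
\]
The first term on the right equals
\[
\tfrac12(\eta'-\eta)\big(\norm{y-m}^2-\norm{y-m'}^2\big)-\tfrac12(\eta'+\eta)\norm{m-m'}^2.
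\]
The second equals $\E\tr\{M(A-\mathrm{Id})\}=\E\tr\{M(H+\mathrm{Id}-A^{-1})\}\le\E\tr H+\eta'V'$. With
$V=\E\norm{\theta-m}^2$, the third is at most $\eta(\sqrt{VV'}-V)\le\eta V'$. Cancel $\E\tr H$ and rearrange.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
If $\eta>\eta^\star$, then $\eta^\star$ was accepted, so $d^2(y,m_{\eta^\star})\le\kappa$. If $\eta<\eta^\star$, then
$d^2(y,m_{\eta^\star})\ge\kappa$ by continuity of the path. Apply Lemma~\ref{lem:path} to the ordered pair
$(\eta^\star,\eta)$, noting that the posterior variance at $\eta$ is $n\{L(\eta)-\ell(m_\eta)\}$. In both cases, and
trivially when $\eta=\eta^\star$,
\[
d^2(m_{\eta^\star},m_\eta)\le|d^2(y,m_\eta)-\kappa|+2\{L(\eta)-\ell(m_\eta)\}.
\]
Also $|d^2(y,m_\eta)-\kappa|\le\delta+\ell(m_\eta)+|\pi_\eta(\xi)|$. The first claim follows from
$\ell(m_{\eta^\star})\le2\ell(m_\eta)+2d^2(m_{\eta^\star},m_\eta)$. At $\eta=\eo$, \eqref{eq:xi} bounds its right
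side by $2R$, with $R$ as in the proof of Theorem~\ref{thm:gauss}.
\end{proof}

\section{A screening rule, and discussion}
\paragraph{Screening the model.} The modulus $\omega$ involves neither the data nor the prior, so it can be examined
before fitting. For finite sample and parameter spaces, condition (d) says that every $P_u$ is a vertex of the
convex hull of the model. This is checked by linear programming, and \eqref{eq:sep} is then a convex feasibility
problem. If (d) fails, a general guarantee requires more information, such as the clusters, a bound on $K$, or a
restriction on the prior.

Held-out selection is not a general substitute, as is known for kernel regression \citep{hart1991}. Let
$y_i=v_j+z_i$ in cluster $j$ of $\lfloor\sqrt n\rfloor$ nearly equal clusters, with all terms independent
$N(0,\frac12)$. Fit $P_u=N(u,1)$, with a prior that mixes equally the point mass at $0$ and the law of the cluster
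effects. Given the $v_j$, the data are independent and the best-fitting parameter is $\theta_i=v_j$. Any rule that
recovers this parameter, as held-out prediction aims to do, is inconsistent for the true marginals $P_0$.
Theorems~\ref{thm:upper} and~\ref{thm:gauss} give consistency here. Held-out selection relies on independence,
whereas the check relies on the marginal model.

\paragraph{Relation to earlier results.} \citet{grunwald2012} adapts to an unknown safe rate for i.i.d.\ data.
\citet{ray2026} give parametric asymptotics for posteriors with data-driven rates. The bounds of
\citet{ralaivola2010} allow dependence but involve the chromatic number of the dependency graph. In Gaussian
regression, \citet{caron2021,caron2026} prove risk bounds for penalties that depend on the error covariance and
calibrate them by the slope heuristic, while \citet{krivobokova2022} estimate a stationary autocovariance. The
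selectors above use no stationarity, ordering or covariance estimate.

Several ideas are borrowed. The comparison in \eqref{eq:selector} follows \citet{goldenshluger2011} with the roles
exchanged: they bound the variance and estimate the bias by comparisons, whereas here the check measures the bias
and comparisons control the variance. Matching a Hellinger modulus to a test function is the programme of
\citet{donoho1991}, carried out by convex duality in \citet{juditsky2009} and \citet{polyanskiy2019}. Step 2 of
Lemma~\ref{lem:dual} is in the tradition of the robust tests of Le Cam and \citet{birge2006}. The rule $\eta^\star$
is a form of the discrepancy principle of \citet{morozov1966}, for which \citet{blanchard2018} obtained oracle
inequalities with a similar remainder for linear spectral estimators in white noise. The failure with unknown
variance is analogous to the veto of \citet{bakushinskii1984}. The new results are the characterisation of the cost
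of unknown dependence by $\omega$, its attainment by a PPC for every proper prior, and the guarantee for
log-concave posterior means.

\paragraph{Scope and limitations.} Identification refers here to posterior concentration around the marginals. No
claim is made about the coverage of credible sets or about recovering $K$. Theorem~\ref{thm:lower} is a worst case
over priors, so particular priors can behave well in models that violate (d). This applies to the model of
\citet{zafar2024}, whose mixture weights are free. Theorem~\ref{thm:upper} is informative only when the marginals
are nearly correct, since their misspecification enters $r$. Its discrepancy is defined by an optimisation
problem, and its constants are too conservative for direct use at moderate sample sizes.
Theorem~\ref{thm:logconcave} controls the posterior mean only, and the spread at $\eta^\star$ may still be
inflated. No numerical study is reported.

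\end{document}
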